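\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\ropt}{\rho^\star}
\newcommand{\rr}{\rho^{(r)}}
\newcommand{\rlab}{\rho_{\mathrm{lab}}}
\DeclareMathOperator{\OBJ}{OBJ}
\DeclareMathOperator{\tr}{tr}

\title{The Approximation Ratio of the Sum-of-Squares Hierarchy\\ for the Euclidean Gromov--Wasserstein Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

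\begin{document}
\maketitle

\begin{abstract}
Tran and Soh proposed a hierarchy of convex relaxations for quadratic optimization over couplings and proved that it converges. We determine, up to absolute constants, its worst-case relative error for the Gromov--Wasserstein problem with squared distances and square loss. Suppose that one of the two measures lives in $\RR^n$, $n\geq3$. If the other lives in a Euclidean space of unrestricted dimension, the worst-case relative error at level $r$ is $\Theta(\min\{1,n/r\})$. If the other is an arbitrary metric measure space, it is $\Theta(\min\{1,\sqrt{n/r}\})$. The upper bounds require only finite fourth moments. They do not depend on the number of points, the diameters, the covariances or the size of the optimal value.

We also show that the first level that distinguishes all non-congruent measures in $\RR^n$ is $\Theta(n)$. The upper bounds come from conditioning a relaxed solution on regression designs placed in both spaces. The lower bounds come from encoding parity equations in point clouds.
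\end{abstract}

\section{Introduction}

In this paper, we ask how high one must go in the Sum-of-Squares (SOS) hierarchy to compute a Gromov--Wasserstein (GW) distance to a given relative accuracy. Let $(\cY,d_\cY,\mu)$ and $(\cZ,d_\cZ,\nu)$ be complete separable metric spaces carrying probability measures with finite fourth moments (mm-spaces). Put $a=d_\cY^2$, $b=d_\cZ^2$ and $\cX=\cY\times\cZ$, and write $x_l=(y_l,z_l)$ for points of $\cX$. The GW problem \cite{Mem} is
\begin{equation}\label{eq:gw}
\ropt:=\inf_{\pi\in\Pi(\mu,\nu)}\OBJ(\pi),\qquad
\OBJ(\pi):=\int c\,d(\pi\otimes\pi),\qquad
c(x_1,x_2):=\big(a(y_1,y_2)-b(z_1,z_2)\big)^2,
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings. The value $\ropt$ vanishes exactly when the two mm-spaces are isomorphic.

{\bf The hierarchy.} Following Tran and Soh \cite[Section 3]{TS}, let $\Pi_r$ be the set of probability measures $\bP$ on $\cX^{2r}$ with the following properties.
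\begin{itemize}
\item[(Sym)] $\bP$ is invariant under permutations of $x_1,\dots,x_{2r}$.
\item[(Mar)] $y_1$ has law $\mu$ and is independent of $(x_2,\dots,x_{2r})$. Likewise, $z_1$ has law $\nu$ and is independent of $(x_2,\dots,x_{2r})$.
\item[(PSD)] $\int f\otimes f\otimes g\,d\bP\geq0$ for all $0\leq t\leq r$ and all bounded Borel $f:\cX^{r-t}\to\RR$ and $g:\cX^{2t}\to\RR_+$.
\end{itemize}
The $r$-th relaxation is the convex problem
\[
\rr:=\inf_{\bP\in\Pi_r}c(\bP),\qquad c(\bP):=\int c(x_1,x_2)\,d\bP .
\]
One has $0\leq\rr\leq\rho^{(r+1)}\leq\ropt$, and it is shown in \cite{TS} that $\rr\to\ropt$ under continuity and tightness assumptions.

Convergence does not tell us whether any one level is useful for all inputs. Nor does an additive error bound, which says nothing once the two spaces are close. We therefore study the relative error $1-\rr/\ropt$.

\subsection{Main results}

Consider instances with $\cZ=\RR^n$ and $\ropt>0$. Let $\Gamma_{\rm Euc}(n,r)$ be the supremum of $1-\rr/\ropt$ over those in which $\cY$ is a Euclidean space of any dimension. Let $\Gamma_{\rm mm}(n,r)$ be the supremum over those in which $\cY$ is any mm-space.

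\begin{theorem}\label{thm:main}
For all $n\geq3$ and $r\geq1$, with absolute implied constants,
\[
\Gamma_{\rm Euc}(n,r)=\Theta\Big(\min\Big\{1,\frac nr\Big\}\Big),\qquad
\Gamma_{\rm mm}(n,r)=\Theta\Big(\min\Big\{1,\sqrt{\frac nr}\Big\}\Big).
\]
\end{theorem}

This follows from the next two theorems. For the upper bounds, use Theorem~\ref{thm:upper} if $r\geq10n$ and $\rr\geq0$ otherwise. For the lower bounds, use Theorem~\ref{thm:lower}(ii) and (iii) at level $\max\{r,n\}$.

\begin{theorem}\label{thm:upper}
Let $\cZ=\RR^n$ with $n\geq1$, and suppose that $s:=r-4n-1\geq1$.
\begin{enumerate}
\item[(i)] If $\cY$ is a separable Hilbert space, then $\ropt\leq(1+60n/s)\,\rr$.
\item[(ii)] If $\cY$ is any mm-space, then $\ropt\leq\big(1+20n/s+7\sqrt{n/s}\,\big)\,\rr$.
\end{enumerate}
If $\mu$ and $\nu$ are finitely supported and $\bP\in\Pi_r$, then one of the conditional laws of $x_1$ given $(x_3,\dots,x_{2r})$ is a coupling whose objective value is at most $c(\bP)$ times the stated factor.
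\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $C_0,c_0>0$ such that the following hold for all $n\geq3$ and $r\geq1$. In each case $\mu$ and $\nu$ are uniform on finite sets, and $\cZ\subset\RR^n$.
\begin{enumerate}
\item[(i)] If $n\geq C_0r$, there is an instance with $\cY\subset\RR^n$ and $\rr=0<\ropt$.
\item[(ii)] If $r\geq n$ and $m\geq\max\{n,C_0r/n\}$, there is an instance with $\cY\subset\RR^m$ and $\rr<(1-c_0n/r)\,\ropt$.
\item[(iii)] If $r\geq n$, there is an instance with $\cY$ a finite metric space and $\rr<(1-c_0\sqrt{n/r}\,)\,\ropt$.
\end{enumerate}
\end{theorem}

\subsection{Consequences and scope}

{\bf One level for all inputs.} For small $\varepsilon$, level $\Theta(n/\varepsilon)$ is necessary and sufficient for relative error $\varepsilon$ on Euclidean instances, where $n$ is the \emph{smaller} of the two dimensions. This covers Gaussian and heavy-tailed measures, as well as measures with arbitrarily ill-conditioned covariance. For two clouds of $N$ points, the relaxation is a semidefinite program of size $N^{O(n/\varepsilon)}$, and Theorem~\ref{thm:upper} extracts from it a coupling that is optimal up to a factor $1+\varepsilon$. If only one space is Euclidean, the required level is $\Theta(n/\varepsilon^2)$.

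{\bf Separating shapes.} Proposition~\ref{prop:low} shows that $\ropt\leq(n+1)\rho^{(n+1)}$ for any two measures on $\RR^n$. In $\RR^3$, for example, level four determines the distance $\sqrt{\ropt}$ within a factor of two. Together with Theorem~\ref{thm:lower}(i), this shows that the first level that vanishes only on congruent pairs in $\RR^n$ lies between $n/C_0$ and $n+1$.

{\bf Scope.} When both dimensions $m\geq n$ are prescribed, we prove that the order $n/r$ is sharp for $n\leq r\leq mn/C_0$. Faster convergence beyond this range is not excluded. The lower bounds also apply to the truncated moment relaxations of \cite[Section 5]{TS}, whose values are at most $\rr$. We do not estimate the additional error caused by truncation.

\subsection{Related work}

{\bf Relaxations of Gromov--Wasserstein.} Semidefinite relaxations for finite spaces appear in \cite{Vil,CNKS}. The full hierarchy for finite spaces, with additive convergence rates, is due to Tran, Nguyen and Soh \cite{TNS}. Zeiss et al.\ \cite{ZKSP} obtain additive $O(r^{-1/2})$ rates for related hierarchies over convex bodies, with constants that depend on the bodies. Hur, Khoo and Wang \cite{HKW} give additive rates, in terms of the diameters, for a different hierarchy of lower bounds on GW. These estimates do not control the ratio $\rr/\ropt$.

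{\bf Algorithms in low dimension.} The GW problem is NP-hard \cite{BGP,Soh}. Low rank is exploited for global optimization of Euclidean instances in \cite{RKK,SWWD}, and for graph similarity in \cite{GRW}. The methods of \cite{RKK,SWWD} search over cross-covariance matrices, which have $mn$ entries. The level that we need depends only on $\min\{m,n\}$.

{\bf Conditioning and sampling.} Rounding by conditioning is due to Barak, Raghavendra and Steurer \cite{BRS} and to Guruswami and Sinop \cite{GS}. The latter use column selection to obtain relative-error bounds for positive semidefinite objectives under spectral assumptions. Condition (Mar) is a non-signalling condition, and Brand\~ao and Harrow \cite{BH} use the resulting freedom to choose what one conditions on. Our main sampling tool is the barrier method of Batson, Spielman and Srivastava \cite{BSS}, in the randomized form developed for regression by Chen and Price \cite{CP} and Dolbeault and Chkifa \cite{DC}. We show that its error analysis remains valid for elements of $\Pi_r$, and that the GW objective itself bounds the residuals when regression is run in both directions.

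{\bf Lower bounds.} We use the SOS lower bound for parity equations of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}. Theorem~\ref{thm:lower}(i) is a Euclidean version of the graph constructions in \cite{CFI,OWWZ}. Parts (ii) and (iii) need a denser encoding, which fits $\Omega(mn)$ variables into point clouds in $\RR^m$ and $\RR^n$.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A map $v:\cZ\to\RR^k$ is \emph{orthonormal} if $\int vv^\top d\nu=I$, and similarly on $\cY$. The letter $C$ denotes absolute constants that may change from line to line.

\section{Background on kernels and conditioning}

\subsection{Kernels and finite spaces}

The definitions of $\ropt$ and $\rr$ make sense for any symmetric kernels $a\in L^2(\mu\otimes\mu)$ and $b\in L^2(\nu\otimes\nu)$. Put $a_0=\iint a\,d\mu\,d\mu$ and $a_1(y)=\int a(y,\cdot)\,d\mu-a_0$, and define $a^\circ$ by
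\[
a(y,y')=a_0+a_1(y)+a_1(y')+a^\circ(y,y').
\]
Then $a^\circ$ has mean zero in each variable. Its rank as an operator on $L^2(\mu)$ is the \emph{centered rank} of $a$. We use the same notation for $b$.

If $a$ is the squared distance of a Hilbert space and $\bar y$ is the mean of $\mu$, then $a^\circ(y,y')=-2\langle y-\bar y,y'-\bar y\rangle$. The centered rank is then at most the dimension, and the eigenvalues $\lambda_i$ of $a^\circ$ satisfy
\begin{equation}\label{eq:trace}
\sum_i|\lambda_i|=2\int|y-\bar y|^2d\mu=a_0.
\end{equation}

Under every $\bP\in\Pi_r$, the pairs $(y_1,y_2)$ and $(z_1,z_2)$ have laws $\mu\otimes\mu$ and $\nu\otimes\nu$. By Minkowski's inequality, both $\rho=\ropt$ and $\rho=\rr$ therefore satisfy
\begin{equation}\label{eq:lip}
\big|\sqrt{\rho(a,b)}-\sqrt{\rho(a',b')}\big|\leq\|a-a'\|_{L^2}+\|b-b'\|_{L^2}.
\end{equation}

\begin{lemma}\label{lem:finite}
Let each of $a,b$ range over one of the following classes: all kernels, kernels with a given bound on the centered rank, squared Hilbert distances, or squared distances in $\RR^n$. If an inequality $\ropt\leq A\rr$ holds for all such instances on finite spaces, then it holds for all such instances.
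\end{lemma}

\begin{proof}
Each kernel is an $L^2$ limit of step kernels from its own class. For squared distances, approximate the identity map in $L^4$ by finitely valued maps. For bounded centered rank, approximate $a_1$ and the eigenfunctions by simple functions. By \eqref{eq:lip}, it suffices to treat step kernels.

Collapse the cells of the two partitions to points. Elements of $\Pi_r$ push forward to feasible measures of the same value, so $\rr$ does not increase. A coupling $\bar\pi$ of the finite spaces lifts to the coupling $\sum_{U,V}\bar\pi(U,V)\,\mu(\cdot|U)\otimes\nu(\cdot|V)$ of the same value, so $\ropt$ does not decrease.
\end{proof}

In the proofs we may thus assume that $\cY$ and $\cZ$ are finite and that $\mu$ and $\nu$ have full support.

\subsection{Conditioning on a design}

Fix $r\geq2$ and $\bP\in\Pi_r$. Write a sample as $(x,x',S)$, with $x=(y,z)$ and $S=(x_3,\dots,x_{2r})$. Let $\pi_S$ be the conditional law of $x$ given $S$. Each of $y$ and $z$ is independent of $S$, so $\pi_S\in\Pi(\mu,\nu)$. Induction using (Sym) and (Mar) also gives the following property.
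\begin{itemize}
\item[(Ind)] Select one component, $y_l$ or $z_l$, for each $l$ in a set of indices. The selected variables are independent, have laws $\mu$ or $\nu$, and are jointly independent of the points $x_l$ with $l$ outside the set.
\end{itemize}

A \emph{$\cZ$-block} is a set $I\subseteq\{3,\dots,2r\}$ together with a probability density in the variables $(z_l)_{l\in I}$ with respect to $\nu^{\otimes I}$. A \emph{$\cY$-block} is defined in the same way. A \emph{design} is a family of disjoint blocks. Given a design, let $w(S)$ be the product of its densities, and put $\bQ=w\bP$.

By (Ind), the density of a block can be omitted from any $\bQ$-expectation that does not involve the points of that block. In particular, $\bQ$ is a probability measure, and $(x,x')$ has the same law under $\bP$ and $\bQ$. Conditional laws given $S$ are also unchanged. For a vector-valued function $F(x,S)$, put $\bar F(S)=\int F(\cdot,S)\,d\pi_S$ and
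\[
\sB(F):=\EE_\bQ\big[F(x,S)\cdot F(x',S)\big],\qquad \sD(F):=\sB(F-\bar F).
\]
Thus $\sD(F)$ is the covariance between $F(x,S)$ and $F(x',S)$ that remains, on average, after conditioning.

\begin{lemma}\label{lem:form}
The following hold for every design.
\begin{enumerate}
\item[(i)] $\sB(F)\geq0$.
\item[(ii)] For every function $\eta(S)$, one has $\sB(F-\eta)=\sD(F)+\EE_\bQ|\bar F-\eta|^2$. In particular, $0\leq\sD(F)\leq\sB(F-\eta)$.
\item[(iii)] If $G$ is a function of $(y,S)$ alone, or of $(z,S)$ alone, then $\sD(F+G)=\sD(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply (PSD) with $t=r-1$ and with $g$ the indicator of a value of $S$. Then sum over the components of $F$ and over the values of $S$, with weights $w(S)$. For (ii), expand and use that $F-\bar F$ has conditional mean zero. For (iii), condition (Mar) shows that $G(x,S)$ is conditionally independent of $x'$ given $S$, and that $G(x',S)$ is conditionally independent of $x$.
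\end{proof}

Let $v:\cZ\to\RR^k$ be orthonormal and let $f:\cX\to\RR$. Define the \emph{residual}
\[
\alpha_v(f):=\EE_\bP f(x)^2-\sB(fv).
\]
It does not depend on the design. If $\bP=\pi^{\otimes2r}$, it is the squared distance in $L^2(\pi)$ from $f$ to the span of the components of $v$. In general, put
\[
e(x,x_3):=f(x_3)-f(x)\,v(z)\cdot v(z_3).
\]
Expanding, and using (Sym) and the independence of $z_3$ from $(x,x')$, gives
\begin{equation}\label{eq:bessel}
\alpha_v(f)=\EE_\bP\big[e(x,x_3)\,e(x',x_3)\big]\geq0.
\end{equation}
The inequality is Lemma~\ref{lem:form}(i) for the empty design. All of this also holds with $\cY$ and $\cZ$ interchanged.

\section{Upper bounds on the relative error}

This section proves Theorem~\ref{thm:upper}. The proof of part (ii) applies to any kernels $a,b$ such that $b$ has centered rank at most $n$.

{\bf Outline of the proof.} There are three steps.
\begin{itemize}
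\item {\bf Step 1.} We diagonalize both kernels. The loss in passing from $\bP$ to $\pi_S$ becomes a weighted sum of conditional covariances, and $c(\bP)$ bounds weighted sums of residuals.
\item {\bf Step 2.} We construct a block that makes conditional covariances small \emph{relative to the residuals}.
\item {\bf Step 3.} We place one such block in each space and match the weights by the Cauchy--Schwarz inequality.
\end{itemize}

\subsection{Step 1: Diagonalize the objective}

Write $a^\circ=\sum_i\lambda_i\,u_i\otimes u_i$ and $b^\circ=\sum_j\kappa_j\,v_j\otimes v_j$, with orthonormal eigenfunctions and nonzero eigenvalues. Order the former so that $|\lambda_1|\geq|\lambda_2|\geq\cdots$. The index $j$ takes at most $n$ values. Regard $u_iv_j$ as the function $u_i(y)v_j(z)$ on $\cX$, and put
\begin{gather*}
T_{ij}=\sB(u_iv_j),\qquad D_{ij}=\sD(u_iv_j),\qquad \tau=\sum_{i>n}|\lambda_i|,\\
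\alpha_i=1-\sum_jT_{ij},\qquad \beta_j=1-\sum_iT_{ij},\qquad \widehat\beta_j=1-\sum_{i\leq n}T_{ij}.
\end{gather*}
Lemma~\ref{lem:form} gives $0\leq D_{ij}\leq T_{ij}$. The numbers $\alpha_i,\beta_j,\widehat\beta_j$ are residuals, so they lie in $[0,1]$ by \eqref{eq:bessel}.

\begin{lemma}\label{lem:objective}
Let $h(x)=a_1(y)-b_1(z)$. Then
\begin{equation}\label{eq:objective}
c(\bP)=(a_0-b_0)^2+2\,\EE_\bP h(x)^2+K_1+K_2+K_3,
\end{equation}
where
\[
K_1=\sum_i\lambda_i^2\alpha_i,\qquad K_2=\sum_j\kappa_j^2\beta_j,\qquad K_3=\sum_{i,j}(\lambda_i-\kappa_j)^2T_{ij}.
\]
Moreover, for every design,
\begin{equation}\label{eq:loss}
\EE_\bQ\OBJ(\pi_S)-c(\bP)=2\sum_{i,j}\lambda_i\kappa_jD_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
We have $a-b=(a_0-b_0)+h(x)+h(x')+(a^\circ-b^\circ)$. By (Mar), both $h(x)$ and $a^\circ-b^\circ$ have conditional mean zero given $x'$. The same holds with $x$ and $x'$ interchanged, so the four terms are orthogonal in $L^2(\bP)$. Also,
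\[
\EE_\bP(a^\circ-b^\circ)^2=\sum_i\lambda_i^2+\sum_j\kappa_j^2-2\sum_{i,j}\lambda_i\kappa_jT_{ij}=K_1+K_2+K_3.
\]
This proves \eqref{eq:objective}. Now apply the same calculation to $\pi_S^{\otimes2r}$ and average over $S$. The term involving $h^2$ averages to its value under $\bP$. The number $T_{ij}$ is replaced by $\EE_\bQ(\int u_iv_j\,d\pi_S)^2=T_{ij}-D_{ij}$. This proves \eqref{eq:loss}.
\end{proof}

The next lemma shows that $c(\bP)$ controls the part of $a$ beyond its first $n$ eigenfunctions. The argument is of Hoffman--Wielandt type.

\begin{lemma}\label{lem:tail}
One has $\sum_j\kappa_j^2\widehat\beta_j\leq2c(\bP)$. If $a$ and $b$ are squared Hilbert distances, then also $\tau^2\leq(n+1)\,c(\bP)$.
\end{lemma}

\begin{proof}
The row sums of $T$ lie in $[0,1]$ and have total at most $n$. Hence
\begin{equation}\label{eq:major}
\sum_{i,j}|\lambda_i|^p\,T_{ij}\leq\sum_{i\leq n}|\lambda_i|^p\qquad(p=1,2).
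\end{equation}
The case $p=2$ gives $\sum_{i>n}\lambda_i^2\leq K_1$. Since $\kappa_j^2\leq2(\lambda_i-\kappa_j)^2+2\lambda_i^2$,
\[
\sum_j\kappa_j^2\widehat\beta_j=K_2+\sum_{i>n}\sum_j\kappa_j^2T_{ij}\leq K_2+2K_3+2K_1\leq2c(\bP).
\]
In the Hilbert case, apply \eqref{eq:trace} to both kernels and use \eqref{eq:major} with $p=1$:
\[
\tau=a_0-b_0+\sum_j|\kappa_j|-\sum_{i\leq n}|\lambda_i|
\leq|a_0-b_0|+\sum_j|\kappa_j|\beta_j+\sum_{i,j}|\kappa_j-\lambda_i|T_{ij}.
\]
The weights $1,\beta_j,T_{ij}$ have total at most $n+1$. The Cauchy--Schwarz inequality and \eqref{eq:objective} finish the proof.
\end{proof}

\subsection{Step 2: Condition with relative error}

We begin with the randomized barrier construction of \cite{BSS,CP,DC}. We include a proof of the version that we need.

\begin{lemma}\label{lem:barrier}
Let $v:\cZ\to\RR^k$ be orthonormal. There are a random tuple $(\zeta_1,\dots,\zeta_{4k})\in\cZ^{4k}$ and positive weights $\omega_l$, which are functions of the tuple, such that
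\[
\sum_l\omega_l\,v(\zeta_l)v(\zeta_l)^\top\succeq I\quad\text{almost surely},\qquad
\EE\sum_l\omega_l\,g(\zeta_l)\leq4\int g\,d\nu\quad\text{for all }g\geq0.
\]
\end{lemma}

\begin{proof}
We maintain a matrix $A\succ0$ with $\tr A^{-1}=1$, starting from $A=kI$. Such a matrix satisfies $A\succeq I$. Put
\[
M=(A-\tfrac12I)^{-1},\qquad \delta=\tr M-1>0,\qquad
W(z)=\frac{v(z)^\top M^2v(z)}{\delta}-v(z)^\top Mv(z).
\]
From $M-A^{-1}=\frac12MA^{-1}$ we obtain $\tr(MA^{-1})=2\delta$ and $\tr M^2=2\delta+\frac12\tr(M^2A^{-1})$. The Cauchy--Schwarz inequality gives $\tr(M^2A^{-1})\geq4\delta^2$. Therefore
\[
\int W\,d\nu=\frac{\tr M^2}{\delta}-(1+\delta)\geq1.
\]
Draw $\zeta$ with $\nu$-density proportional to $\max\{W,0\}$, and replace $A$ by
\[
A-\tfrac12I+\frac{v(\zeta)v(\zeta)^\top}{W(\zeta)}\succ0.
\]
By the Sherman--Morrison formula, the inverse of this matrix has trace $\tr M-\delta=1$. Give $\zeta$ the weight $\omega=1/(kW(\zeta))$. Conditionally on the earlier draws, the mean of $\omega g(\zeta)$ is at most $k^{-1}\int g\,d\nu$. After $4k$ steps, this yields the second assertion. The final matrix is $-kI+k\sum_l\omega_lv(\zeta_l)v(\zeta_l)^\top$, which yields the first.
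\end{proof}

\begin{proposition}\label{prop:block}
Let $v:\cZ\to\RR^k$ be orthonormal, let $\varphi$ be a nonzero vector-valued function on $\cZ$, and let $s\geq1$. There is a $\cZ$-block of size $4k+s$ such that every design containing it satisfies
\[
\sD(f\varphi)\leq\frac5s\,\|\varphi\|_{L^2(\nu)}^2\,\alpha_v(f)\qquad\text{for all }f:\cX\to\RR.
\]
\end{proposition}

\begin{proof}
Split the block into sets $I_1$ and $I_2$ of sizes $4k$ and $s$. On $I_1$, use the density $w_1$ of the tuple in Lemma~\ref{lem:barrier}. For each $l\in I_2$, use the factor $\varrho(z_l)$, where $\varrho=|\varphi|^2/\|\varphi\|_{L^2(\nu)}^2$. All the expectations computed below involve only $x$, $x'$ and this block, so the other blocks can be ignored. Functions need only be defined where $w>0$.

[A first estimate]: Put
\[
G=\sum_{l\in I_1}\omega_lv(z_l)v(z_l)^\top\succeq I,\qquad
R=G^{-1}\sum_{l\in I_1}\omega_lf(x_l)v(z_l).
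\]
Let $H$ be the matrix with columns $\sqrt{\omega_l}\,G^{-1}v(z_l)$, and let $E(x,S)=(\sqrt{\omega_l}\,e(x,x_l))_{l\in I_1}$, with $e$ as in \eqref{eq:bessel}. Then
\[
R-f(x)v(z)=HE(x,S),\qquad HH^\top=G^{-1}\preceq I.
\]
Lemma~\ref{lem:form}(i), applied to $(I-H^\top H)^{1/2}E$, gives $\sB(R-fv)\leq\sB(E)$.

Let $p_l(z_l)$ be the integral of $w_1\omega_l$ with respect to $\nu$ in all its other variables. By Lemma~\ref{lem:barrier}, the function $p=\sum_lp_l$ is at most $4$. Using (Ind) and then (Sym),
\[
\sB(E)=\sum_{l\in I_1}\EE_\bP\big[p_l(z_l)\,e(x,x_l)\,e(x',x_l)\big]
=\EE_\bP\big[p(z_3)\,e(x,x_3)\,e(x',x_3)\big]\leq4\alpha_v(f).
\]
The last step uses \eqref{eq:bessel} and Lemma~\ref{lem:form}(i), applied to $\sqrt{4-p(z_3)}\,e(x,x_3)$ with the empty design.

Now set $\tilde f(x,S)=f(x)-R\cdot v(z)$. Since $z$ is independent of $S$,
\begin{equation}\label{eq:first}
\EE_\bQ\tilde f^2=\EE_\bP f^2-2\,\EE_\bQ[R\cdot f(x)v(z)]+\EE_\bQ|R|^2
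=\alpha_v(f)+\sB(R-fv)\leq5\alpha_v(f).
\end{equation}

[Averaging the remainder]: Put $F=\tilde f\varphi$. This function depends on $S$ only through the points in $I_1$. By Lemma~\ref{lem:form}(iii), $\sD(f\varphi)=\sD(F)$. For $l\in I_2$, let $\eta_l=F(x_l,S)/\varrho(z_l)$, and let $\eta$ be the average of these $s$ vectors. Note that $F$ vanishes wherever $\varrho$ does. Cancelling the densities and using (Ind) and (Sym), we find for $l\neq l'$ that
\[
\EE_\bQ[\eta_l\cdot\eta_{l'}]=\EE_\bQ[\eta_l\cdot F(x,S)]=\sB(F),\qquad
\EE_\bQ|\eta_l|^2\leq\|\varphi\|_{L^2(\nu)}^2\,\EE_\bQ\tilde f^2.
\]
Consequently,
\[
\sD(F)\leq\sB(F-\eta)\leq\frac1s\Big(\|\varphi\|_{L^2(\nu)}^2\,\EE_\bQ\tilde f^2-\sB(F)\Big).
\]
The result follows from $\sB(F)\geq0$ and \eqref{eq:first}.
\end{proof}

\subsection{Step 3: Combine the two directions}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $a^\circ$ or $b^\circ$ vanishes, then \eqref{eq:loss} is zero and we are done. Otherwise we use two blocks, which together have at most $2(4n+s)=2r-2$ points.

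The first is the $\cZ$-block of Proposition~\ref{prop:block} for $v=\varphi=(v_j)_j$. Taking $f=u_i(y)$ gives
\begin{equation}\label{eq:rows}
\sum_jD_{ij}\leq\frac{5n}{s}\alpha_i,\qquad\text{and hence}\qquad
\sum_{i,j}\lambda_i^2D_{ij}\leq\frac{5n}{s}\,c(\bP).
\end{equation}
The second is the corresponding $\cY$-block for the orthonormal map $(u_i)_{i\leq n}$ and the function $\varphi$ with components
\[
\varphi_i=u_i/\sqrt n\quad(i\leq n),\qquad \varphi_i=\sqrt{|\lambda_i|/\tau}\;u_i\quad(i>n).
\]
(If $\tau=0$, there are no indices $i>n$.) Here $\|\varphi\|_{L^2(\mu)}^2\leq2$. Taking $f=v_j(z)$ gives
\begin{equation}\label{eq:cols}
\sum_{i\leq n}D_{ij}\leq\frac{10n}{s}\widehat\beta_j,\qquad
\sum_{i>n}|\lambda_i|D_{ij}\leq\frac{10\tau}{s}\widehat\beta_j.
\end{equation}

We split \eqref{eq:loss} at $i=n$. By \eqref{eq:rows}, \eqref{eq:cols} and Lemma~\ref{lem:tail},
\[
2\sum_{i\leq n}\sum_j|\lambda_i\kappa_j|D_{ij}
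\leq2\Big(\sum_{i,j}\lambda_i^2D_{ij}\Big)^{1/2}\Big(\frac{10n}{s}\sum_j\kappa_j^2\widehat\beta_j\Big)^{1/2}
\leq\frac{20n}{s}\,c(\bP).
\]
In case (i), we bound the remaining terms using \eqref{eq:cols}, the inequality $\sum_j\widehat\beta_j\leq n$ and both parts of Lemma~\ref{lem:tail}:
\[
2\sum_{i>n}\sum_j|\lambda_i\kappa_j|D_{ij}
\leq\frac{20\tau}{s}\sum_j|\kappa_j|\widehat\beta_j
\leq\frac{20}{s}\sqrt{2n(n+1)}\;c(\bP)\leq\frac{40n}{s}\,c(\bP).
\]
In case (ii), we use instead that $\sum_{i>n}D_{ij}\leq\sum_{i>n}T_{ij}\leq\widehat\beta_j$. This gives
\[
2\sum_{i>n}\sum_j|\lambda_i\kappa_j|D_{ij}
\leq2\Big(\sum_{i,j}\lambda_i^2D_{ij}\Big)^{1/2}\Big(\sum_j\kappa_j^2\widehat\beta_j\Big)^{1/2}
\leq7\sqrt{\frac ns}\;c(\bP).
\]
In each case, \eqref{eq:loss} shows that $\EE_\bQ\OBJ(\pi_S)$ is at most $c(\bP)$ times the stated factor. The same bound therefore holds for some coupling $\pi_S$. Minimizing over $\bP$ and applying Lemma~\ref{lem:finite} completes the proof.
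\end{proof}

\subsection{Lower levels and general kernels}

If both dimensions are small, a lower level already gives a uniform bound. For this we use the determinantal design of Ermakov and Zolotukhin \cite{EZ}.

\begin{proposition}\label{prop:low}
Suppose that $a$ and $b$ have centered ranks at most $m\geq1$ and $n\geq1$. If $2r\geq m+n+2$, then $\ropt\leq(1+\sqrt{mn})\,\rr$.
\end{proposition}

\begin{proof}
Let $k\leq n$ be the centered rank of $b$. Take a $\cZ$-block with points $\hat x_1,\dots,\hat x_k$ and density $(\det V)^2/k!$, where $V_{lj}=v_j(\hat z_l)$. Fix $i$ and $j$. Let $V'$ be obtained from $V$ by replacing column $j$ with $(u_i(\hat y_l))_l$, and put $\eta=\det V'/\det V$. By (Sym), for any functions $\psi,g_q,g'_q$ on $\cX$,
\[
\frac1{k!}\EE_\bP\big[\psi(x)\det(g_q(\hat x_l))\det(g'_q(\hat x_l))\big]
=\sum_{\sigma\in S_k}\operatorname{sgn}(\sigma)\,\EE_\bP\Big[\psi(x)\prod_l(g_lg'_{\sigma(l)})(\hat x_l)\Big].
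\]
By (Ind), a term vanishes if it contains a factor $(v_lv_{l'})(\hat z_l)$ with $l\neq l'$. Thus only the identity contributes to $(\det V)^2$ and to $\det V'\det V$. Only the identity and the transpositions $(j\ l)$ contribute to $(\det V')^2$. It follows that the density is normalized, and that
\[
\EE_\bQ[\eta\,u_i(y)v_j(z)]=T_{ij},\qquad \EE_\bQ\,\eta^2\leq1-\sum_{l\neq j}T_{il}.
\]
Hence $D_{ij}\leq\sB(u_iv_j-\eta)\leq\alpha_i$. Adding the analogous $\cY$-block gives $D_{ij}\leq\beta_j$ as well. The loss \eqref{eq:loss} is then at most
\[
2\sum_i|\lambda_i|\sqrt{\alpha_i}\,\sum_j|\kappa_j|\sqrt{\beta_j}\leq2\sqrt{mnK_1K_2}\leq\sqrt{mn}\;c(\bP).\qedhere
\]
\end{proof}

Finally, truncating the spectrum gives an estimate for kernels of any rank on general spaces.

\begin{corollary}
Let $a,b$ be any symmetric square-integrable kernels. Order the eigenvalues of $b^\circ$ by decreasing modulus, and put $\varepsilon_n=(\sum_{j>n}\kappa_j^2)^{1/2}$. If $n\geq1$ and $s=r-4n-1\geq1$, then
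\[
\sqrt{\ropt}\leq\big(1+20n/s+7\sqrt{n/s}\,\big)^{1/2}\big(\sqrt{\rr}+\varepsilon_n\big)+\varepsilon_n.
\]
In particular, $\rr\to\ropt$ without any continuity assumption.
\end{corollary}

\begin{proof}
Delete the eigenvalues of $b^\circ$ beyond the first $n$. Apply the kernel version of Theorem~\ref{thm:upper}(ii), and use \eqref{eq:lip} twice. For the last statement, take $n=\lfloor\sqrt r\rfloor$.
\end{proof}

\section{Matching lower bounds}

This section proves Theorem~\ref{thm:lower}. We first turn parity equations into elements of $\Pi_r$, and then realize the resulting instances geometrically.

\subsection{Parity equations and labels}

A \emph{parity equation} in $\xi\in\{\pm1\}^k$ has the form $\chi_e(\xi)=1$, where $\chi_e(\xi)=\pm\prod_{i\in S_e}\xi_i$ and $|S_e|=4$. We use the following theorem of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}.

\begin{theorem}[\cite{Gri,Sch}]\label{thm:xor}
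For every sufficiently large integer $\Delta_0$ there is $\gamma>0$ such that a system of $\Delta_0k$ independent, uniformly random parity equations has the following properties with probability $1-o(1)$ as $k\to\infty$. Every assignment violates at least a third of the equations. There is a linear functional $\pE$ on the functions of degree at most $\gamma k$ on $\{\pm1\}^k$ such that
\[
\pE1=1,\qquad \pE f^2\geq0\quad(\deg f\leq\gamma k/2),\qquad
\pE[(\chi_e-1)f]=0\quad(\deg f\leq\gamma k-4,\ \text{all }e).
\]
\end{theorem}

Fix such a $\Delta_0\geq2$. Delete every equation containing a variable that occurs more than $\Delta$ times. By Markov's inequality, a given equation is deleted with probability at most $16\Delta_0/\Delta$. For a large constant $\Delta$, at most a twelfth of the equations are therefore deleted, with probability at least $1/2$. Thus there is an absolute constant $k_0\geq16/\gamma$ such that, for each $k\geq k_0$, we can fix a system of $M$ equations for which:
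\begin{itemize}
\item $k\leq M\leq\Delta k$, and each variable occurs at most $\Delta$ times;
\item every assignment violates at least $M/4$ equations;
\item a functional $\pE$ as in Theorem~\ref{thm:xor} exists.
\end{itemize}

\begin{lemma}\label{lem:pseudo}
Let $\cX$ be finite and let $\gamma k\geq16r$. For each $x\in\cX$, let $\pi_\xi(x)\geq0$ be a function of at most four coordinates of $\xi$. Suppose that each of the functions
\[
\sum_z\pi_\xi(y,z)-\mu(y),\qquad \sum_y\pi_\xi(y,z)-\nu(z)
\]
is a constant multiple of some $\chi_e-1$. Then $\bP(x_1,\dots,x_{2r})=\pE\prod_l\pi_\xi(x_l)$ belongs to $\Pi_r$, and
\[
c(\bP)=\pE\sum_{x,x'}c(x,x')\pi_\xi(x)\pi_\xi(x').
\]
\end{lemma}

\begin{proof}
Symmetry is clear. The identities $\pE[(\chi_e-1)f]=0$ give (Mar), total mass one and the formula for $c(\bP)$. Each $\sqrt{\pi_\xi(x)}$ has degree at most four. If $g$ is the indicator of a point, the integral in (PSD) is therefore $\pE$ applied to the square of a function of degree at most $4(r-t)+8t\leq8r$. This proves (PSD), and the case $t=r$ shows that $\bP\geq0$.
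\end{proof}

We use two Euclidean coordinates to restrict the possible couplings. Suppose that the points of finite spaces $\cY$ and $\cZ$ carry labels. Assume that there are at least three labels and that each has the same positive mass in both spaces. Assign points $w_l\in\RR^2$ to the labels, with no three collinear and with all pairwise distances different. Given kernels $a'$ and $b'$, obtain $a$ and $b$ by adding $L^2|w_l-w_{l'}|^2$ on pairs with labels $l,l'$. On couplings that preserve labels, the objective does not depend on $L$. Let $\rlab$ be its minimum over these couplings.

\begin{lemma}\label{lem:labels}
As $L\to\infty$, one has $\ropt\to\rlab$.
\end{lemma}

\begin{proof}
Clearly $\ropt\leq\rlab$. Let $\pi$ be a limit of optimal couplings along a sequence $L\to\infty$. Consider two points in its support, matching labels $l$ to $j$ and $l'$ to $j'$. Dividing the objective by $L^4$ shows that $|w_l-w_{l'}|=|w_j-w_{j'}|$. If $l'\neq l$, this forces $j\in\{l,l'\}$. Two different choices of $l'$ give $j=l$, so $\pi$ preserves labels.

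The cost is nonnegative, so we may discard from the objective all terms in which a label is not preserved. The remaining terms converge to $\OBJ(\pi)\geq\rlab$.
\end{proof}

\subsection{Non-congruent clouds with relaxed value zero}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Take $k=\lceil k_0r\rceil$, and take $C_0$ large enough that $n\geq k+2$. The labels are the $k$ variables and the $M$ equations. A point with label $l$ has the form $(Lw_l,p)\in\RR^2\times\RR^k$.

For a variable $i$, both spaces contain the two points for which $\pm p$ is the $i$-th standard basis vector. For an equation $e$, consider the vectors $p$ with entries $\pm1$ on $S_e$ and zero elsewhere. The space $\cY$ contains the eight points with $\prod_{i\in S_e}p_i=1$. The space $\cZ$ contains the eight points with $\chi_e(p)=1$. Both measures are uniform.

Let $\pi_\xi(y,z)=1/(2k+8M)$ if $y$ and $z$ have the same label and $z$ is the image of $y$ under the isometry $(Lw,p)\mapsto(Lw,\operatorname{diag}(\xi)p)$. Otherwise let $\pi_\xi(y,z)=0$. The marginals are correct on variable labels. On the label $e$, they equal the correct marginals times $(1+\chi_e(\xi))/2$. Moreover, $c(x,x')\pi_\xi(x)\pi_\xi(x')$ vanishes identically. Lemma~\ref{lem:pseudo} gives $\rr=0$ for every $L$.

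Suppose that a label-preserving coupling has objective value zero. It preserves the norms of the vectors $p$, and hence their inner products. For each $i$, choose $\xi_i$ so that the coupling matches the $i$-th basis vector to $\xi_i$ times itself with positive mass. If it matches $p$ to $q$ on the label $e$, then $p_i=\xi_iq_i$ for $i\in S_e$. Thus $\chi_e(\xi)=\chi_e(q)\prod_{i\in S_e}p_i=1$ for every $e$, which is impossible. Hence $\rlab>0$, and $\ropt>0$ for large $L$ by Lemma~\ref{lem:labels}.
\end{proof}

\subsection{Encoding parity equations in rank-one matrices}

The preceding construction spends one dimension on each variable. The next one spends only a constant number of entries of the cross-covariance matrix.

\begin{lemma}\label{lem:matrices}
There is an absolute constant $C_1$ with the following property. Let $k\geq k_0$, $1\leq n'\leq k$ and $m'\geq C_1k/n'$. Then there are $N\leq Ck$ pairs of vectors $p_l\in\RR^{m'}$, $q_l\in\RR^{n'}$ with $N\geq3$, $|p_l|=|q_l|\geq1$ and
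\begin{equation}\label{eq:spread}
\frac1{N^2}\sum_{l,l'}\langle p_l,p_{l'}\rangle^2\leq C\Big(\frac1k+\frac1{m'}\Big),\qquad
\frac1{N^2}\sum_{l,l'}\langle q_l,q_{l'}\rangle^2\leq\frac C{n'}.
\end{equation}
There are also functions $t_l(\xi)\in\{\pm1\}$, each depending on at most four coordinates, such that $\Phi(t):=\|\sum_lt_lp_lq_l^\top\|_F^2$ satisfies
\begin{equation}\label{eq:gap}
\pE\,\Phi(t(\xi))\geq\max_{t\in\{\pm1\}^N}\Phi(t)+N.
\end{equation}
\end{lemma}

\begin{proof}
The construction has three parts.

[A signed graph]: Let $H$ be the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. A direct check gives $\|H\zeta\|_1=6+2\zeta_1\zeta_2\zeta_3\zeta_4$ for $\zeta\in\{\pm1\}^4$. Multiplying one column by the sign of $\chi_e$ gives a matrix $H_e$ with
\[
\|H_e\xi_{S_e}\|_1=6+2\chi_e(\xi).
\]
Form a graph $G_0$ with one vertex for each variable and four new vertices for each equation. Join the new vertices of $e$ to the variables in $S_e$ by sixteen edges, with signs given by $H_e$. Obtain $G$ by replacing each edge of sign $\sigma$ with a path of three edges of signs $\sigma,1,1$. Then $G$ has $V=k+36M$ vertices, $48M$ edges and maximum degree at most $4\Delta$. Put $N=V+48M$, so that $k\leq N\leq85M$.

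Orient the edges arbitrarily, and write $\sigma_{uv}$ for their signs. For $t\in\{\pm1\}^N$, indexed by the vertices and the edges, put
\[
\Psi(t)=\sum_{uv}t_{uv}(t_u+\sigma_{uv}t_v).
\]
Fix the values $\xi$ on the variable vertices, and maximize over all other coordinates. Optimizing $t_{uv}$ turns an edge term into $1+\sigma_{uv}t_ut_v$. Optimizing the interior of a path of sign $\sigma$ with ends $u,v$ then gives $5+\sigma t_ut_v$. Optimizing the four new vertices of each equation finally gives
\[
\sum_e\big(80+\|H_e\xi_{S_e}\|_1\big)=86M+2\sum_e\chi_e(\xi).
\]
These optimizations take place separately for each equation. We can therefore choose a maximizer $t(\xi)$ each of whose coordinates depends on at most four variables. We obtain
\begin{equation}\label{eq:psi}
\max_t\Psi(t)\leq87M,\qquad \pE\,\Psi(t(\xi))=88M.
\end{equation}

[Placement in a grid]: We place the vertices of $G$ in distinct cells of an $m'\times n'$ grid, so that adjacent vertices share a row or a column. Distribute the vertices of $G_0$ among the columns as evenly as possible. Put each interior vertex of a path in the column of its neighbor in $G_0$. Each column receives at most
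\[
Q:=(4\Delta+1)\lceil5M/n'\rceil\leq Ck/n'
\]
vertices. Choose $C_1$ so that $m'>4Q$.

Now assign rows greedily. If the two interior vertices of a path lie in different columns, place them simultaneously in a common row. Place all other vertices one at a time. Call a row full if it already contains at least $2V/m'$ vertices. At each step, at most $m'/2$ rows are full, and at most $2Q$ rows have an occupied cell in a required column. So we can always choose a row of neither kind. At the end, each row contains at most $2V/m'+2$ vertices.

[The matrices]: Let $E_u$ be the matrix unit at the cell of $u$, and put $W=384\Delta$. Define $B_u=WE_u$ for a vertex and $B_{uv}=E_u+\sigma_{uv}E_v$ for an edge. These matrices have rank one, because adjacent vertices share a row or a column. Factor them as $B_l=p_lq_l^\top$ with $|p_l|^2=|q_l|^2=\|B_l\|_F\in[1,W]$. Then
\[
\Phi(t)=W^2V+2W\Psi(t)+\Big\|\sum_{uv}t_{uv}B_{uv}\Big\|_F^2.
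\]
The last term is at most $\sum_u\deg(u)^2\leq384\Delta M=WM$. At $t=t(\xi)$ it is a sum of squares of functions of degree at most four, so its value under $\pE$ is nonnegative. By \eqref{eq:psi}, $\pE\,\Phi(t(\xi))$ exceeds $\max_t\Phi(t)$ by at least $2WM-WM\geq N$. This is \eqref{eq:gap}.

Each $p_l$ has at most two nonzero entries, so $\sum_lp_lp_l^\top$ is at most twice its diagonal part in the semidefinite order. The $i$-th diagonal entry is at most $W(4\Delta+1)$ times the number of vertices in row $i$. Thus $N^{-1}\sum_lp_lp_l^\top$ has operator norm at most $C(1/k+1/m')$ and trace at most $W$. Its squared Frobenius norm is at most the product of these bounds, which gives the first inequality in \eqref{eq:spread}. The same argument with columns gives the second.
\end{proof}

\subsection{The two rates are attained}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii) and (iii)]
Take $k=\lceil k_0r\rceil$ and $n'=n-2$. For part (ii), put $m'=m-2$ and $\theta=1$. For part (iii), put $m'=\lceil C_1k\rceil$ and $\theta=\sqrt{k/n}\geq1$. If $C_0$ is large enough, Lemma~\ref{lem:matrices} applies in both cases.

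Index both spaces by $\{1,\dots,N\}\times\{\pm1\}$, with uniform measures and with the first coordinate as the label. Let $\cZ$ consist of the points $(Lw_l,\zeta q_l)\in\RR^n$. On $\cY$, define
\[
a\big((l,\epsilon),(l',\epsilon')\big)=L^2|w_l-w_{l'}|^2+|p_l|^2+|p_{l'}|^2-2\theta_{ll'}\,\epsilon\epsilon'\langle p_l,p_{l'}\rangle,
\]
where $\theta_{ll}=1$ and $\theta_{ll'}=\theta$ for $l\neq l'$.

In part (ii), this is the squared distance between the points $(Lw_l,\epsilon p_l)\in\RR^m$. In part (iii), $\sqrt a$ is a metric for all large $L$. Indeed, the two points with label $l$ are at distance $2|p_l|\geq2$, while points with different labels are at distance $L|w_l-w_{l'}|+O(1/L)$. This gives the triangle inequality for triples with a repeated label. For triples with three different labels, it holds because no three of the $w_l$ are collinear.

The label-preserving couplings are exactly
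\[
\pi_t\big((l,\epsilon),(l,\zeta)\big)=\frac{1+\epsilon\zeta t_l}{4N},\qquad t\in[-1,1]^N.
\]
Since $|p_l|=|q_l|$, the norm terms cancel in $a-b$ on their supports. Expanding the square gives
\[
\OBJ(\pi_t)=A-\frac8{N^2}\Big(\theta\,\Phi(t)+(1-\theta)\sum_lt_l^2|p_l|^4\Big),\qquad
A:=\frac4{N^2}\sum_{l,l'}\Big(\theta_{ll'}^2\langle p_l,p_{l'}\rangle^2+\langle q_l,q_{l'}\rangle^2\Big).
\]
In both cases, \eqref{eq:spread} yields $A\leq C/n$. Taking $t=0$ shows that $\rlab\leq C/n$.

The coefficient of $t_l^2$ in $\OBJ(\pi_t)$ is $-8|p_l|^4/N^2$. The objective is therefore concave in each coordinate, and its minimum is attained on $\{\pm1\}^N$. On this set, $\sum_lt_l^2|p_l|^4$ is constant. Apply Lemma~\ref{lem:pseudo} to $\pi_{t(\xi)}$, whose marginals are exactly correct. By \eqref{eq:gap},
\[
0\leq\rr\leq\rlab-\frac{8\theta}{N}\qquad\text{for every }L.
\]
In particular, $\rlab>0$. Lemma~\ref{lem:labels} now gives
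\[
\liminf_{L\to\infty}\Big(1-\frac{\rr}{\ropt}\Big)\geq\frac{8\theta}{N\rlab}\geq\frac{\theta n}{Cr}.
\]
The right-hand side is at least $n/(Cr)$ in part (ii), and at least $C^{-1}\sqrt{n/r}$ in part (iii). A sufficiently large $L$ completes the proof.
\end{proof}

\end{document}
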